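# Exact Age of Information Minimization in UAV Grid Patrols: PSPACE-Completeness on Planar Graphs and a Solution for Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unmanned aerial vehicle (UAV) that inspects a power grid or a pipeline must keep returning to every point of it. This study determines the complexity of exactly minimizing the time-average Age of Information (AoI) over the edges of a graph. We use the model of Wang and Xu, in which one UAV flies at unit speed, never halts, and turns only at nodes. For integer edge lengths, we show that an optimal periodic route exists and that deciding whether the optimal AoI is at most a given value is PSPACE-complete. Hardness holds even for planar graphs, of unbounded degree, whose edges all have unit length. Further, there are such graphs with $L$ edges on which every optimal periodic route traverses every edge at least $2^{L^{c}}$ times per period, where $c>0$ is an absolute constant. In contrast, we prove that on a tree every depth-first tour is optimal among all policies, and we give the optimal AoI in closed form.

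## 1. Introduction

UAVs are used to inspect power lines, roads and pipelines, where damage can occur anywhere and at any time. The Age of Information [1] of a location is the time since it was last inspected. Integrated over the network and averaged over time, it measures how stale the operator's knowledge is.

Wang and Xu [2] introduced the problem of minimizing this quantity over the edges of a graph. They solved it for Eulerian graphs and gave two 2-approximation algorithms for general graphs. Their algorithms produce routes in the class $\mathcal F_1$ of periodic routes that use each edge once or twice. They left open the complexity of the problem and the role of policies outside $\mathcal F_1$.

Classical edge routing suggests that the problem could be easy. The Chinese Postman Problem is solvable in polynomial time [3]. A postman tour also minimizes the *maximum* age among periodic routes, because the walk that spans a longest revisit gap is closed and covers the graph. For the average age of *nodes*, Tripathi, Talak and Modiano [4] proved NP-hardness.

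Stronger hardness is known for other perpetual scheduling problems. The work closest to ours is that of Ho and Ouaknine [5]. They reduced Orlin's periodic satisfiability problem [6] to UAV routing with revisit deadlines, and they showed that exponential periods can be necessary. Klaška et al. [7] proved PSPACE-hardness for mean-payoff maintenance routing, and Fotakis et al. [8] proved that pinwheel scheduling is PSPACE-complete.

Each of these three models lets the instance prescribe a deadline or a payoff function for each location. An edge patrol has no such data. Every point has the same importance, and every walk is feasible. A reduction must therefore enforce a timetable through the shape of the graph alone. It must also be exact, since a route may deviate only once in exponentially many steps. Our contributions are as follows.

- *(Problem complexity):* For one UAV and integer edge lengths, the decision version of AoI minimization is PSPACE-complete, even on planar graphs with unit lengths (Theorem 1). The main tool is a planar "clock" that forces the order and timing of a patrol.
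- *(Length of optimal routes):* An optimal periodic route always exists (Lemma 1). On some planar unit-length graphs, however, it must traverse every edge $2^{L^{\Omega(1)}}$ times (Theorem 2). Hence no polynomial bound on edge repetitions preserves optimality.
- *(Exact solution for trees):* Every depth-first tour of a tree is optimal among all policies, periodic or not (Theorem 3).

Section 2 defines the problem. Section 3 constructs the hard grids, and Section 4 analyzes them. Section 5 treats trees, and Section 6 concludes.

## 2. The AoI-Minimization Problem

Let $\mathcal G=(V,E)$ be a connected simple graph with positive integer edge lengths and total length $L$. A *policy* $\psi$ is an infinite walk flown at unit speed, without halting and without turning inside an edge. Let $\Delta(x,t)$ be the time since the point $x$ was last visited, with $\Delta(x,0)=0$. Define

$$
\overline\Delta(\mathcal G;\psi)=\limsup_{T\to\infty}\frac1T\int_0^T\!\!\int_{\mathcal G}\Delta(x,t)\,dx\,dt,
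\qquad
\overline\Delta^*(\mathcal G)=\inf_\psi\overline\Delta(\mathcal G;\psi).
$$

A *route* is a closed walk that uses every edge and is repeated forever. It may use an edge any number of times. The *AoI decision problem* asks whether $\overline\Delta^*(\mathcal G)\le\Theta$. The lengths and the rational number $\Theta$ are given in binary.

**Lemma 1.** *The value $\overline\Delta^*(\mathcal G)$ is attained by a route, and the AoI decision problem belongs to PSPACE.*

The proof is given in Appendix A.

From here to the end of Section 4, all constructed graphs have unit lengths. A *step* is one traversal of an edge, and we date it by its midpoint. A *gap* is the interval between consecutive traversals of the same edge. Fix a reference period $P>0$. The *cost* of a gap of length $g$ is

$$
(g-P)^2+\sigma/3,
$$

where $\sigma=1$ if the two traversals have opposite directions and $\sigma=0$ otherwise. Let $\bar c(R)$ be the mean cost per step of a route $R$.

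**Lemma 2.** *On a unit-length graph, $2\overline\Delta(\mathcal G;R)=\bar c(R)+2PL-P^2$.*

*Proof.* Parametrize an edge by $x\in[-\frac12,\frac12]$. In a gap of length $g$, the point $x$ waits for time $g\pm2\sigma x$. The age accumulated by the edge is therefore $g^2/2+\sigma/6$, as in [2, Algorithm 1]. A route of period $T$ has $T$ gaps per period, and their total length is $LT$. Hence $\sum(g-P)^2=\sum g^2-2PLT+P^2T$. Dividing by $T$ gives the claim. ∎

We also need the cost of a *segment* $I$, that is, a sequence of $|I|$ consecutive steps. The traversals of an edge cut the time interval of $I$ into gaps and at most two *end pieces*. An unused edge has a single end piece, of length $|I|$. An end piece of length $g$ costs $(g-P)_+^2$, where $x_+=\max(x,0)$. Let $c(I)$ be the total cost of all gaps and end pieces of all edges. The function $(g-P)_+^2$ is nondecreasing and superadditive, so

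$$
c(I)\ge\sum_i c(I_i)\quad\text{for disjoint subsegments }I_i\text{ of }I. \tag{1}
$$

## 3. A Planar Grid That Encodes a Formula

An instance of *Periodic SAT* is a CNF formula $\varphi(y,z)$ in two disjoint lists of $q$ variables. A *solution* is a periodic sequence $\alpha_0,\alpha_1,\dots\in\{0,1\}^q$ such that $\varphi(\alpha_i,\alpha_{i+1})$ holds for all $i$. Deciding whether a solution exists is PSPACE-complete [6]; see also [5, Section 2.4]. The usual statement allows arbitrary infinite sequences, which is equivalent by the pigeonhole principle. After splitting long clauses with auxiliary variables, we may assume that each clause has between one and three distinct literals.

The construction has three parts. A logic graph $H$ represents truth values by paths. A timetable specifies when these paths are flown. A clock makes it unprofitable to deviate from the timetable.

### 3.1. The Logic Graph

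Representing a truth value by a choice between paths is a standard device in reductions for flow problems [9]. We use four groups of *gadgets*:

- group 0 has one gadget for each variable of $y$;
- group 1 has one for each clause of $\varphi(y,z)$;
- group 2 has one for each variable of $z$;
- group 3 has one for each clause of $\varphi(z,y)$.

A variable gadget has two *rows*, one for each truth value. A clause gadget has one *column* for each literal. A column is *opposed* to the row that makes its literal false.

Number the rows $1,\dots,4q$ and the columns $1,\dots,J$, so that those of each gadget are consecutive. Put $W=(4q+1)(J+1)$ and draw the following lattice paths.

- Row $r$ starts at $(0,r(J+1))$ and runs right to abscissa $W$. Its steps are $(1,0)$, except that the step leaving abscissa $2c$ is $(1,1)$ whenever column $c$ is opposed to row $r$.
- Column $c$ starts at $(2c,0)$ and runs up to its opposed row. It shares the diagonal edge of that row and then continues up to height $W$.

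Every edge, including a diagonal one, has length one. The rows are pairwise disjoint, and so are the columns. A row and a column share one edge if they are opposed, and otherwise they share one node.

Give each gadget a *source* and a *sink* outside the square. Join the source to the start of each row or column of the gadget by a new path of length $W$. Join their ends to the sink in the same way. The result is a plane graph $H$, with sources on the left and bottom and sinks on the right and top. Let $h$ be its number of edges.

Each row or column extends to a source-to-sink path of length $D=3W$, called an *option* of its gadget. The options give every edge of $H$ a well-defined forward direction.

**Lemma 3.** *The shortest paths in $H$ from the source of a gadget to its sink are exactly its options.*

*Proof.* A path through the source or sink of another gadget has length at least $4W$. Any other path uses two joining paths and crosses the square. For a variable gadget, the crossing raises the abscissa by $W$. Only row edges change the abscissa, and each changes it by one. Since the rows are disjoint, a crossing of length $W$ is a row. For a clause gadget, use heights and columns instead. ∎

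### 3.2. The Timetable

Let $B$ be a large integer, fixed in Section 3.3. *Slot* $j$ is associated with time $jB$. The timetable repeats after a *block* of $N=10^5h+1$ slots. Each slot is idle or contains one *trip*, of one of two kinds.

- A *choice trip* of a gadget starts at time $jB$ and follows any one of its options.
- A *reset trip* traverses one prescribed edge of $H$ in the forward direction. It starts at a prescribed integer time within $3D$ of $jB$.

Each gadget has one choice trip per block. The gadgets of group $i$ receive distinct slots in $[iN/4,\ iN/4+N/100]$. Each edge has two reset trips per block. We place these so that all options of a gadget are equally attractive.

A *layer* is the set of edges at one position on the options of one gadget. A layer contains at most one shared edge. Merge any two layers that have an edge in common. The resulting *classes* partition the edges of $H$. Number the edges of each layer by $k\in\{1,2,3\}$, with the shared edge first if there is one.

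Consider a class with two layers. In cyclic order, the slot of one gadget follows that of the other by between $0.24N$ and $0.26N$ slots. Let $t\in[0,NB)$ be the time at which the earlier choice trip enters its layer. Let $t+\tau$ be the next time at which the later trip enters its layer. For an integer $1\le w\le N/600$, put $u=6wB$ and prescribe the following reset times modulo $NB$:

$$
\begin{array}{lll}
\text{edge }k\text{ of the earlier layer:}& t-u/k &\text{and}\quad t+k(u+\tau),\\[2pt]
\text{edge }k\text{ of the later layer:}& t+\tau-k(u+\tau)&\text{and}\quad t+\tau+u/k.
\end{array} \tag{2}
$$

For the shared edge, $k=1$, the two lines agree. For a class with one layer, use the first line with $\tau=0$. The two times listed for an edge are less than $NB$ apart, and each is within $3D$ of a multiple of $B$.

We choose $w$ class by class so that all trips occupy different slots. A class needs at most ten reset slots. They are affine functions of $w$, with distinct slopes in $\{\pm2,\pm3,\pm6,\pm12,\pm18\}$. A coincidence modulo $N$ between two of them, or between one of them and an occupied slot, excludes at most one value of $w$. At most $3h$ slots are ever occupied. Thus at most $30h+45$ values are excluded, and a valid $w$ exists. The resulting slots do not depend on $B$.

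For each edge, assign to block $i$ the gaps in the interval of length $NB$ that begins at its first reset in (2), shifted by $iNB$. These gaps lie within blocks $i-1$, $i$ and $i+1$. A class has a *conflict* in block $i$ if its trips at times $t+iNB$ and $t+\tau+iNB$ both use the shared edge.

**Lemma 4.** *There is a number $\Gamma\in[0,h(NB)^2]$, computable in polynomial time, with the following property. If the timetable is followed in blocks $i-1,i,i+1$, then the gaps assigned to block $i$ satisfy*

$$
\sum g^2=\Gamma+\sum_{\text{conflicts in block }i}2u^2 .
$$

*Proof.* Start with the reset trips alone. By (2), a choice traversal splits a gap into parts of lengths $u/k$ and $k(u+\tau)$. This lowers $\sum g^2$ by $2u(u+\tau)$, whatever the value of $k$. Each choice trip uses exactly one edge of each of its layers. Hence a class without a conflict contributes a fixed amount. Let $\Gamma$ be the sum of these amounts.

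In a conflict, a gap is split into parts $u,\tau,u$. The decrease is then $2u^2+4u\tau$ instead of $4u(u+\tau)$, a difference of $2u^2$. Finally, each edge contributes between $0$ and $(NB)^2$, which gives the bounds on $\Gamma$. ∎

### 3.3. The Clock

Set

$$
Q=30h+1,\quad K=QN,\quad M=2DK,\quad A=2D(M+K),\quad \mu=18K^2A^2(KD+2).
$$

Both $Q$ and $K$ are odd. For one further integer $b$, put

$$
a=Ab,\qquad B=6a,\qquad P=KB,\qquad \ell_j=D(M+j)b<a/2\quad(0\le j<K).
$$

A *round* will consist of $K$ slots, that is, of $Q$ blocks. We use this $P$ as the reference period in Lemma 2.

We write $O^*(f)$ for a quantity of absolute value at most $f$ times a fixed polynomial in the size $|\varphi|$. The polynomial never depends on $b$. In particular, $P=O^*(b)$. We take $b=(|\varphi|+2)^{C}$ for a sufficiently large absolute constant $C$. Then each of the finitely many $O^*(1)$ bounds below is negligible compared with $b$.

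**Hubs and spokes.** Add two *hubs* $v_{\rm in}$ and $v_{\rm out}$. For each slot $j\in\{0,\dots,K-1\}$, add new paths called its *spokes*.

- A choice slot has one spoke from $v_{\rm in}$ to the source of its gadget and one from the sink to $v_{\rm out}$.
- A slot that resets an edge $e$ selects an option containing $e$. It has one spoke from $v_{\rm in}$ to the source of that option and one from its sink to $v_{\rm out}$. It also has one spoke parallel to each edge of the option other than $e$.
- An idle slot has one spoke from $v_{\rm in}$ to $v_{\rm out}$.

In every case, the spokes of the slot and any permitted path of its trip form a simple path from $v_{\rm in}$ to $v_{\rm out}$.

A *unit* of slot $j$ has length $(M+j)b$. Give each spoke a positive integer number of units, with $D$ units in total before the trip and $D$ units after it. An idle spoke gets $2D$ units. This defines the *nominal length* of each spoke.

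The true lengths equal the nominal ones, except that the first and last spokes of a slot are adjusted by $O(D)$. We choose the adjustments so that a UAV leaving $v_{\rm in}$ at time $jB-\ell_j$ starts its trip at the prescribed time and reaches $v_{\rm out}$ at time $jB+\ell_j$.

**Connectors and bridges.** For $j\in\mathbb Z_K$, add a path from $v_{\rm out}$ to $v_{\rm in}$, called *connector* $j$. Its successive nodes are labeled by the times $jB+\ell_j,\dots,(j+1)B-\ell_{j+1}$, taken modulo $P$.

List the connectors starting from $0$, with $j$ followed by $j'=j+(K+1)/2$ modulo $K$. The list contains each of the $K$ connectors once. We *couple* every connector except the last to its successor, as follows.

For $t\in\{jB+4a,\ jB+5a\}$, the label $t+P/2$ is $j'B+a$ or $j'B+2a$, so it lies on connector $j'$. Identify the subpath $[t,t+\mu]$ of connector $j$ with the subpath $[t+P/2,\ t+P/2+\mu]$ of connector $j'$, **in reverse direction**. We call the identified path a *bridge*; it is not a cut edge. Each coupled pair has two bridges, so there are $2(K-1)$ in all.

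Write *in* and *out* for the parts of connector $j$ entering and leaving a bridge, and *in′* and *out′* for those of connector $j'$. One end of the bridge meets *in* and *out′*. The other end meets *out* and *in′*.

This completes the graph $\mathcal G_\varphi$.

**Lemma 5.** *The graph $\mathcal G_\varphi$ is connected, simple and planar, and it can be constructed in polynomial time.*

*Proof.* Only planarity needs an argument. Place $v_{\rm in}$ to the lower left of $H$ and $v_{\rm out}$ to the upper right. They can be joined to all sources and all sinks, respectively, without crossings and with both hubs on the outer face. Parallel spokes preserve this property.

Separately, draw the connectors as downward vertical lines in list order, from $v_{\rm out}$ at the top to $v_{\rm in}$ at the bottom. Let the $i$th and $(i+1)$st lines cross and cross back near height $-i$. At each crossing the cyclic order is *in, in′, out, out′*. The crossing can therefore be expanded into the required bridge within the plane. Both hubs lie on the outer face of this drawing too. Gluing the two drawings at the hubs gives a planar graph. ∎

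The *core* consists of $H$, the bridges and the hubs. The remaining edges form paths called *links*, namely the spokes and the pieces of connectors between core nodes. The nominal length of a connector piece is the length it would have if $\mu$ were zero. We will use the following facts:

- nominal lengths of links are positive multiples of $b$, smaller than $B$;
- they sum to $P$;
- each differs from the true length by $O^*(1)$.

### 3.4. Canonical Routes

A *canonical round* takes, for $j=0,\dots,K-1$, the spokes and trip of slot $j$ followed by connector $j$. It lasts exactly $P$ and follows the timetable. A *canonical route* consists of canonical rounds. The options it chooses may vary from block to block and from round to round.

Every canonical round has the same number $\eta$ of steps in $H$, and $2Qh\le\eta\le KD$. Its number of steps in the core is

$$
\kappa=\eta+4(K-1)\mu=O^*(1).
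$$

On a canonical route, link edges have zero cost. Each bridge edge has two gaps of length $P/2+O^*(1)$ per round. The total bridge cost per round is therefore a fixed, computable number

$$
Z_B=(K-1)\mu P^2+O^*(P).
$$

Edges of $H$ are always traversed forward. Expanding $(g-P)^2$ and applying Lemma 4, we find that the mean cost per round is

$$
Z=Z_B+(\eta-2h)P^2+Q\Gamma \tag{3}
$$

if there is no conflict, and is larger otherwise. Put $\rho=Z/P$. Each gap of a canonical route costs at most $P^2$, so

$$
0\le Z\le Z_B+\eta P^2\le\kappa P^2. \tag{4}
$$

**Lemma 6.** *A canonical route without conflicts exists if and only if $\varphi$ has a solution. Such a route with $n$ rounds yields a solution of period $2Qn$.*

*Proof.* Let $y^i$ and $z^i$ be the assignments chosen by groups 0 and 2 in block $i$. The trips of group 1 can avoid conflicts exactly when $\varphi(y^i,z^i)$ holds. Those of group 3 can do so exactly when $\varphi(z^i,y^{i+1})$ holds. Thus conflicts can be avoided exactly when $y^0,z^0,y^1,z^1,\dots$ is a solution. ∎

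## 4. Lower Bound and Problem Complexity

We now show that no route has mean cost below $\rho$, and we determine when equality holds. The links force the UAV to repeat one tour of them. The bridges then fix the timing of that tour. Finally, the edges of $H$ force every trip to be a shortest path.

### 4.1. Structure of Light Segments

A segment is *heavy* if its length is at most $4P$ and its cost is at least $20\kappa P^2$. A segment is *light* if it contains no heavy subsegment.

A *passage* is a subwalk through a link from one end to the other, with no core node in between. A *stop* is the subwalk between two consecutive passages, and it may have length zero. A stop consists of core steps and *excursions*, which enter a link and return to the same end.

A *tour* is an Eulerian cycle of the multigraph obtained by contracting each component of the core, with a direction specified for every link. *Nominal time* counts each passage at its nominal length and each stop as zero.

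**Lemma 7.** *In a light segment $I$, every passage lasts its nominal length plus $O^*(1)$, and every stop lasts $O^*(1)$. After deleting at most $10P$ steps from the ends of $I$, the remainder consists of complete repetitions of one tour. These may be taken to start at any prescribed point of the tour.*

*Proof.* In a subsegment of length at most $P/2$, a step that repeats an edge closes a gap of cost at least $P^2/4$. There are thus fewer than $80\kappa$ such steps. It follows that a stay inside a link lasts at most the length of the link plus $80\kappa$. In particular, during a passage the UAV is at distance $x$ from the entry only at times $x+O^*(1)$ after entering.

Consider a subwalk of a stop that has length $s$ and begins and ends in the core. Each excursion uses each of its edges at least twice, so the subwalk has at most $\kappa+s/2$ distinct edges. Hence $s\le162\kappa$ or $s>P/2$. Successive times in the core differ by at most $B+O^*(1)$, so $s$ cannot jump from the first range to the second. This bounds the stops. It also shows that complete passages and stops cover $I$, except within $P$ of its ends.

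Now take a passage that starts at a time $t$ at least $3P$ after the start of $I$. Excursions are short, so the edges in the middle third of its link are traversed only in passages. Consider the subsegment from $t-2P$ to the end of the passage. For each of these edges, let $g$ be the length of the gap or end piece that ends at its first traversal in this passage. Such an end piece has $g\ge2P$, so in both cases the cost is at least $(g-P)^2$.

The subsegment has cost $O^*(b^2)$. Therefore all but $O^*(1)$ of these edges satisfy $|g-P|\le b/20$. Choose two that do and that are at distance at least $b/4$. If the previous passage of the link had the opposite direction, their gaps would differ by at least $b/2-O^*(1)$, which is impossible.

So the previous passage has the same direction, and its start is within $b/20+O^*(1)$ of $t-P$. Only $O^*(1)$ passages lie in between. The nominal time between the two starts is thus within $b/20+O^*(1)$ of $P$. Being a multiple of $b$, it equals $P$.

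From time $3P$ on, the sequence of directed links is therefore periodic with nominal period $P$, and no link repeats within a period. The nominal lengths of all links sum to $P$, so every link occurs in each period. Deleting the ends and the incomplete repetitions proves the lemma. ∎

### 4.2. Balanced Tours

A tour has two stops at each bridge. Each end of the bridge meets two links, so either both stops cross the bridge from end to end or neither does. Call the tour *balanced* if, at every bridge, both stops cross it and they are $P/2$ apart in nominal time.

**Lemma 8.** *Up to reversal, a balanced tour traverses connectors $0,1,\dots,K-1$ in this cyclic order and in the forward direction. Between connectors $j-1$ and $j$ it uses exactly the spokes of slot $j$.*

*Proof.* Two crossing stops pair the links at a bridge in one of two ways. Either *in* is paired with *out* and *in′* with *out′*, or *in* is paired with *in′* and *out* with *out′*. In the second case, the two links leading to the other bridge of the coupled pair are passed consecutively. The stops at that bridge are then $2a$ apart, whereas $P/2=3Ka$. Hence the first case always holds, and each connector is traversed in one piece.

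The tour therefore reaches the bridge with label $t$ on connector $j$ at nominal time $\varepsilon_jt+c_j$ modulo $P$, where $\varepsilon_j=\pm1$. For a coupled pair $j,j'$, balance gives

$$
\varepsilon_jt+c_j+P/2\equiv\varepsilon_{j'}(t+P/2)+c_{j'}\pmod P
$$

for two values of $t$ that differ by $a$. Subtracting gives $\varepsilon_j=\varepsilon_{j'}$, and then $c_j\equiv c_{j'}$. The couplings connect all connectors. Up to reversal and a time shift, each connector is thus traversed at its intended nominal time.

Consequently, the spokes between connectors $j-1$ and $j$ have total nominal length $2D(M+j)b$. Every unit has length in $[Mb,(M+K)b)$, and $M=2DK$. So $2D+1$ units are too long and $2D-1$ units are too short. These spokes therefore contain exactly $2D$ units, and the average slot index of these units is $j$. For $j=0$ they must be all the units of slot $0$. The claim follows by induction on $j$. ∎

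### 4.3. Lower Bound for All Routes

Let $I'$ be a remainder given by Lemma 7, consisting of $n\ge1$ repetitions of a tour. We call these repetitions rounds as well.

**Lemma 9.** *If the tour is not balanced, then $c(I')\ge\rho|I'|+n-\kappa P^2$.*

*Proof.* We count only the cost of bridge edges. Suppose first that both stops cross a bridge and divide the tour into parts of nominal lengths $\theta P$ and $(1-\theta)P$. Each edge of the bridge has at least $n-1$ gaps of each of these lengths, up to errors $O^*(1)$. Its cost is therefore at least

$$
n\big(\beta P^2-O^*(P)\big)-2P^2, \tag{5}
$$

where $\beta=\theta^2+(1-\theta)^2=\frac12+2(\theta-\frac12)^2$. If $\theta\ne\frac12$, then $|\theta-\frac12|\ge b/P$.

Suppose next that neither stop crosses the bridge. A stop that uses one of its edges then uses it at least twice, which creates a gap of length $O^*(1)$ and cost at least $0.9P^2$. Pair each gap between different stops with such a short gap in the later stop. For all $g\ge0$,

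$$
(g-P)^2+0.9P^2\ge0.7Pg,\qquad (g-P)_+^2\ge0.7Pg-P^2 .
$$

The gaps between stops and the end pieces have total length $n(P-O^*(1))$. Hence (5) holds with $\beta=0.7$.

Thus $\beta\ge\frac12$ at every bridge, and $\beta\ge\frac12+2(b/P)^2$ at some bridge. The choice of $\mu$ gives $2\mu(b/P)^2=KD+2\ge\eta+2$. Summing (5) over all bridge edges yields

$$
c(I')\ge n\big(Z_B+(\eta+2)P^2-O^*(P)\big)-\kappa P^2 .
$$

Since $\rho|I'|=n(Z+O^*(P))$, the claim follows from (4). ∎

Now suppose that the tour is balanced. Reversing a segment preserves its cost, so we may assume that the tour runs forward. We let each round start at the beginning of slot $0$. Put $\delta=|I'|-nP$. Call a block *good* if it and both neighboring blocks lie in canonical rounds of $I'$. Let $\chi$ be the number of conflicts in good blocks.

**Lemma 10.** *If the tour is balanced, then at most $\delta$ rounds of $I'$ are not canonical, and*

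$$
c(I')\ge\rho|I'|+\delta+\chi-\kappa P^2 .
$$

*Proof.* By Lemma 8, between connectors $j-1$ and $j$ the UAV goes from $v_{\rm in}$ to $v_{\rm out}$ and passes each spoke of slot $j$ once. In an idle slot it takes no step in $H$. In any other slot, its steps in $H$, counted with multiplicity, have odd degree exactly at the two endpoints of the trip. They therefore contain a path between these endpoints.

By Lemma 3, the number of these steps is at least the length of the trip, with equality only if they form a permitted path of the trip. In that case they form a simple path together with the spokes, so the order of traversal is the canonical one.

We can thus write $\delta=\delta_L+\delta_B+\delta_H$, where the three terms count the steps in links, in bridges and in $H$ in excess of $n$ canonical rounds. Each round contributes a nonnegative integer to each term. A round that contributes nothing is canonical. This proves the first claim. We bound the three parts of the cost in turn.

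*Links.* Each excess step in a passage closes a gap of length $O^*(1)$. So do at least half of the steps of each excursion. The link edges therefore cost at least $0.45P^2\delta_L$.

*Bridges.* Each excess step closes a gap of length $O^*(1)$. A gap between consecutive stops has its canonical cost if the rounds it meets are canonical. Otherwise its cost differs from the canonical one by $O^*(P)$. The bridge edges therefore cost at least

$$
(n-1)Z_B+0.9P^2\delta_B-O^*(P)\,\delta .
$$

*The graph $H$.* Its edges have at least $n\eta+\delta_H-h$ gaps, of total length at most $h|I'|$. Their cost is therefore at least

$$
(n\eta+\delta_H-h)P^2-2Ph(nP+\delta)+\sum g^2 .
$$

At most $3Q(\delta+1)$ blocks are not good. Also $3Q\Gamma\le3hP^2/Q\le0.1P^2$. Lemma 4 gives

$$
\sum g^2\ge nQ\Gamma-0.1P^2(\delta+1)+\chi .
$$

Adding the three bounds and using (3), we obtain

$$
c(I')\ge nZ+\big(0.35P^2-O^*(P)\big)\delta+\chi-Z_B-(h+0.1)P^2 .
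$$

Finally, $\rho|I'|=nZ+O^*(P)\,\delta$ and $Z_B+(h+0.1)P^2\le\kappa P^2$. ∎

**Lemma 11 (Lower bound).** *Every route $R$ on $\mathcal G_\varphi$ satisfies $\bar c(R)\ge\rho$. Equality holds if and only if, up to reversal and the choice of starting point, $R$ is a canonical route without conflicts.*

*Proof.* By (1), (4) and Lemmas 7, 9 and 10, every light segment satisfies

$$
c(I)\ge\rho|I|-11\kappa P^2 .
$$

If $|I|\le10P$, this is immediate because the right side is negative. By (4), every heavy segment satisfies

$$
c(I)\ge\rho|I|+16\kappa P^2 .
$$

Let $I_T$ consist of the first $T$ steps of $R$. Then $c(I_T)/T\to\bar c(R)$ as $T\to\infty$.

Suppose that $R$ contains a heavy segment. By periodicity, $I_T$ contains $\Omega(T)$ disjoint heavy segments, where the constant may depend on $R$. Extend them to a maximal disjoint family, with $s$ members. The rest of $I_T$ consists of at most $s+1$ light segments. By (1),

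$$
c(I_T)\ge\rho T+(5s-11)\kappa P^2 .
$$

Hence $\bar c(R)>\rho$.

Otherwise every $I_T$ is light, and $\bar c(R)\ge\rho$. If the tour is not balanced, Lemma 9 makes the inequality strict. If it is balanced and some round is not canonical, then $\delta=\Omega(T)$ by periodicity. If all rounds are canonical and there is a conflict, then $\chi=\Omega(T)$. In both cases Lemma 10 makes the inequality strict. In the remaining case $\bar c(R)=\rho$ by (3). ∎

### 4.4. Complexity and Length of Optimal Routes

**Theorem 1.** *The AoI decision problem for one UAV is PSPACE-complete. It remains so on connected simple planar graphs in which every edge has length one.*

*Proof.* Membership is Lemma 1. Given $\varphi$, construct $\mathcal G_\varphi$, let $L$ be its number of edges, and put

$$
\Theta=\tfrac12\big(\rho+2PL-P^2\big).
$$

This takes polynomial time, and the graph is planar by Lemma 5. By Lemmas 1 and 2, $\overline\Delta^*(\mathcal G_\varphi)\le\Theta$ holds exactly when some route has $\bar c(R)\le\rho$. By Lemmas 11 and 6, this happens exactly when $\varphi$ has a solution. ∎

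The decision problem restricted to $\mathcal F_1$ belongs to NP, since its routes are short and can be evaluated by [2, Algorithm 1]. The unrestricted problem does not belong to NP unless $\mathrm{NP}=\mathrm{PSPACE}$. The next result needs no complexity assumption.

**Theorem 2.** *There are a constant $c>0$ and infinitely many planar unit-length graphs on which every optimal route traverses every edge at least $2^{L^c}$ times per period, where $L$ is the number of edges.*

*Proof.* Let $\varphi$ describe a $k$-bit counter. With auxiliary carry variables $r_i$ in the first list, it expresses

$$
r_0=1,\qquad r_{i+1}=r_i\wedge y_i,\qquad z_i=y_i\oplus r_i\qquad(0\le i<k).
$$

This takes $O(k)$ clauses with at most three literals each. Solutions exist, and each of their periods is a multiple of $2^k$.

By Lemmas 6 and 11, every optimal route on $\mathcal G_\varphi$ is, up to reversal, canonical and free of conflicts. If it has $n$ rounds, then $2^k$ divides $2Qn$. Since $Q$ is odd, $n\ge2^{k-1}$. Every round uses every edge, and $L$ is polynomial in $k$. The claim follows for large $k$. ∎

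## 5. The Optimal Patrol on Trees

Many distribution grids and pipelines are trees. We show that on a tree no complicated policy improves on a depth-first tour. The proof starts from the comparison of elapsed time with covered length that Blum et al. [10] use for the minimum latency problem. A perpetual patrol needs an additional argument, because the UAV could try to gain by spending more time far from the center of the tree.

**Theorem 3.** *Let $\mathcal G$ be a tree with positive integer edge lengths and path metric $d$. Every depth-first tour is optimal among all policies for one UAV, and*

$$
\overline\Delta^*(\mathcal G)=L^2-\bar d,\qquad\text{where}\quad \bar d=\frac1L\int_{\mathcal G}\!\int_{\mathcal G} d(x,y)\,dx\,dy .
$$

*Proof.* Suppose that a point $x$ splits the tree into parts of lengths $s$ and $L-s$. A depth-first tour revisits it after times $2s$ and $2(L-s)$. The AoI of the tour is therefore $L^2-\frac2L\int s(L-s)\,dx=L^2-\bar d$.

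By Lemma 1, it remains to bound the AoI of an arbitrary route from below. Let $\gamma(t)$ be its position, and let $\langle\cdot\rangle$ denote the average over one period in steady state. Define

$$
f(y)=\int d(x,y)\,dx-\bar d .
$$

Then $\int f=0$ and $|f(y)-f(x)|\le L\,d(x,y)$.

Let $r(x,t)$ be the length of the set of points younger than $x$ at time $t$. Distinct points have distinct ages, so $\int r(x,t)\,dx=L^2/2$. Define the *waste*

$$
w(x,t)=\Delta(x,t)+d(x,\gamma(t))-2r(x,t).
$$

Integrating over $x$ and averaging over $t$ gives

$$
\overline\Delta(\mathcal G;R)=L^2-\bar d+\Big\langle\int w\,dx\Big\rangle-\langle f(\gamma)\rangle. \tag{6}
$$

For almost every $t$, the UAV is inside an edge. Let $S_t$ be the part of the tree behind it, and let $g_t$ be the age of $\gamma(t)$ just before the visit. The set $Y_t$ of points with age less than $g_t$ is contained in $S_t$. Put $O_t=S_t\setminus Y_t$.

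The distance $d(x,\gamma(t))$ grows at rate $1$ on $S_t$ and falls at rate $1$ elsewhere. The quantity $r(x,t)$ grows at rate $1$ on $Y_t$ and is constant elsewhere. Hence $w(x,\cdot)$ is zero just after a visit to $x$, and between visits

$$
\partial_t w(x,t)=2\cdot\mathbf 1[x\in O_t]. \tag{7}
$$

The waste at $\gamma(t)$ just before the visit is $w_t=g_t-2|Y_t|$. Therefore

$$
2|S_t|-g_t=2|O_t|-w_t. \tag{8}
$$

At unit speed, an integral over one period equals an integral over $x$ of a sum over the visits to $x$. The revisit times of a point sum to the period, and each point inside an edge is crossed equally often in both directions. These facts and (7) give

$$
\langle f(\gamma)g_t\rangle=\int f=0,\qquad
\langle 2f(\gamma)|S_t|\rangle=L\langle f(\gamma)\rangle,\qquad
\langle f(\gamma)w_t\rangle=2\Big\langle\int_{O_t}f\Big\rangle .
$$

Multiplying (8) by $f(\gamma(t))$ and averaging, we obtain

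$$
\langle f(\gamma)\rangle
=\frac2L\Big\langle\int_{O_t}\big(f(\gamma)-f(x)\big)\,dx\Big\rangle
\le2\Big\langle\int_{O_t}d(x,\gamma)\,dx\Big\rangle
\le\Big\langle\int w\,dx\Big\rangle .
$$

The last inequality follows from (7) and Fubini's theorem. Indeed, waste created at $x$ at time $t$ persists until the next visit to $x$, which is at least $d(x,\gamma(t))$ later. By (6), $\overline\Delta(\mathcal G;R)\ge L^2-\bar d$. ∎

For a single edge, $\bar d=L^2/3$. The value $\frac23L^2$ computed for the back-and-forth patrol in [2, Example 1] is therefore optimal. More generally, the duplicated edge scheme of [2] is exact on every tree.

## 6. Conclusions and Future Research

We have shown that exact minimization of the time-average AoI of edges by one UAV is PSPACE-complete, even on planar graphs with unit lengths. Optimal periodic routes always exist, but their periods can be as long as $2^{L^{\Omega(1)}}$. Trees join Eulerian graphs as a class on which a simple route is optimal among all policies.

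The difference in AoI between positive and negative instances of our reduction can be exponentially small, so Theorem 1 gives no constant-factor hardness of approximation. The reduction also uses nodes of large degree. It remains to determine whether hardness persists for bounded degree, in particular on subgraphs of the square lattice. Another question is to characterize all graphs on which some postman tour is exactly optimal.

## Appendix A. Proof of Lemma 1

*Routes approach the infimum.* Take a policy with finite AoI $\alpha$, and stop it at a large time $T$ when it is at a node. The accumulated age is at most $(\alpha+o(1))T$. An edge left idle for time $u$ accumulates age at least $u^2/2$, so all ages at time $T$ are $O(\sqrt T)$. All first visits occur by a time independent of $T$. Closing the walk with a path of length at most $L$ therefore gives a route whose accumulated age per period is at most $(\alpha+o(1))T+O(\sqrt T)$. Its AoI is at most $\alpha+o(1)$.

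*Idle periods can be bounded.* Let $U$ be the longest time for which a route leaves an edge idle, and suppose that $U>100L^2$. Choose a time within $L$ of the middle of this idle period at which the UAV is at a node. At that point of each period, insert a closed walk of length $2L$ that covers the graph.

Suppose that a point was last visited $p$ before the chosen time and was to be visited next $p'$ after it. Its accumulated age changes by at most

$$
\tfrac12\big[(p+2L)^2+(p'+2L)^2+(2L)^2-(p+p')^2\big]=2L(p+p')+6L^2-pp'.
$$

We have $p+p'\le U+2L$ everywhere. On the idle edge, which has length at least one, $pp'\ge(U/2-L)^2$. The total change is therefore at most

$$
2L^2U+10L^3-(U/2-L)^2\le-1 .
$$

The accumulated age per period falls by at least one while the period grows. After finitely many such insertions, we obtain a route with no larger AoI and with all idle periods at most $100L^2$.

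*A finite state graph.* At a time when the UAV is at a node, define its state to consist of that node and, for each edge, the idle time and the direction of the last traversal. Allow only integer idle times in $[0,100L^2]$. There are exponentially many states, each described by polynomially many bits. Traversing an edge gives a transition. Its duration is an integer, its accumulated age is a multiple of $1/6$, and both are computable in polynomial time.

Every route with idle periods at most $100L^2$ is a closed walk in this state graph. Conversely, every cycle of the state graph is a route, since the idle time of an unused edge cannot return to its initial value. The AoI of the route is the ratio of accumulated age to duration. A closed walk decomposes into simple cycles, so the minimum ratio is attained by a simple cycle. This proves that an optimal route exists.

A nondeterministic machine can guess such a cycle one transition at a time. It stores only the initial state, the current state, a step counter and the two totals. This takes polynomial space, and Savitch's theorem gives membership in PSPACE. ∎
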